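# Sharp Bias Rates for the Friedman–Rafsky Estimator of Binary Classification Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Henze–Penrose (HP) divergence bounds the Bayes error of a binary classification problem, and the Friedman–Rafsky (FR) statistic estimates it from a minimal spanning tree. For $N$ samples from strong $\eta$-Hölder densities on $[0,1]^d$, Sekeh, Noshad, Moon and Hero bounded the bias by $O(N^{-\eta^2/(d(\eta+1))})$. We show that on the larger, ordinary Hölder class the worst-case bias has exact order $N^{-\eta/(d+\eta)}$, for all $d\ge2$ and $0<\eta\le1$, and that no estimator has a better error exponent. On the strong class the exact order is $N^{-2\eta/d}$ for $\eta<\max\{1/3,(d+1)/(2d+10)\}$. For the remaining $\eta$ we prove an improved upper bound, which for Lipschitz densities and $d\ge3$ is polynomially smaller than the typical edge length $N^{-1/d}$.

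## I. Introduction

The difficulty of separating two classes with densities $f_0,f_1$ and priors $p,q$ is measured by the Bayes error $\int\min\{pf_0,qf_1\}$. This error lies between two explicit functions of the HP-divergence [4]. The divergence can be estimated without a density estimate or a tuning parameter: one builds the minimal spanning tree (MST) of the pooled sample and counts the edges whose endpoints have different labels [2], [3].

The normalized count has variance $O(1/N)$, so the main question is its bias. The main theorem of Sekeh, Noshad, Moon and Hero [1, Theorem 2] bounds the bias by $O(N^{-\eta^2/(d(\eta+1))})$ on the strong Hölder class, whose members are bounded away from zero.

Our first contribution settles the rate on the ordinary Hölder class, where densities may vanish. The rate is $N^{-\eta/(d+\eta)}$. It is faster than that of [1] for every $d\ge2$ and $0<\eta\le1$, although the hypothesis is weaker, and its exponent is minimax optimal.

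Our second and main contribution concerns the strong class itself. Bounding each edge separately gives $N^{-\eta/d}$ there. We prove that these first-order errors cancel, in every dimension, and we obtain the exact rate on an explicit range of $\eta$. The table compares the exponents of $1/N$ in two cases.

| | Strong class, [1] | Ordinary class, Theorem 1 | Strong class, Theorem 2 |
|---|---|---|---|
| $\eta=1/4$, $d\ge2$ | $1/(20d)$ | $1/(4d+1)$, exact | $1/(2d)$, exact |
| $\eta=1$, $d=3$ | $1/6$ | $1/4$, exact | $2/5-\varepsilon$ |

### A. Related work

Henze and Penrose [3] proved consistency, and we use their Poissonization and marking argument. Sekeh and Hero [6] studied rates for a related MST measure of dependence, and Bhattacharya [7] studied limit laws of graph-based tests. We know of no earlier improvement of [1, Theorem 2] in general dimension. Other estimators attain the parametric rate under stronger smoothness assumptions [5].

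More is known for nearest neighbor graphs. Jiao, Gao and Han [8] found the exponent $\eta/(d+\eta)$ for nearest neighbor entropy estimation, and Theorem 1 is an analogue for the FR statistic. Our minimax bound uses moment matching, as in [9], [18]. Azadkia, Chen and Han [10] analyzed the bias of a nearest neighbor correlation coefficient beyond first order.

The MST is harder because its edges depend on distant points. Chatterjee and Sen [11] controlled this dependence by two-arm estimates in percolation, a subject developed in [12], [13]. We control it through cluster volumes. Lemma 3 is a continuum version of Hutchcroft's sprinkled cluster repulsion inequality [14, Proposition 2.1]; see also [15, Section 2]. The count of relative positions in Lemma 4 is in the spirit of Madras's joining argument [16]. The weights in Lemma 6 are related to the counting of components by reciprocal sizes in [17].

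### B. Organization

Section II defines the estimator, states the results and sketches the main proof. Section III concludes. The proofs are in Appendices A–C.

We write $\#A$ for cardinality, $|S|$ for volume, $B(x,r)$ for a closed Euclidean ball and $U_r(A)=\bigcup_{x\in A}B(x,r)$. Constants $c,C>0$ depend only on $d,\eta,K$ and on any fixed small exponents. For the Mecke formula and other standard facts on Poisson processes see [19].

## II. The Henze–Penrose Divergence Measure

For $p\in(0,1)$ and $q=1-p$, the HP-divergence is
$$D_p=1-A_p,\qquad A_p=\int\frac{f_0f_1}{pf_0+qf_1},$$
with $0/0=0$.

### A. The Multivariate Runs Statistic

Take independent samples of sizes $m,n\ge1$ from $f_0,f_1$, and put $N=m+n$, $p=m/N$, $q=n/N$. Let $\mathfrak R_{m,n}$ be the number of edges of the Euclidean MST that join the two samples. The FR estimator is $\widehat D=1-N\mathfrak R_{m,n}/(2mn)$. As in [1], we study
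$$\operatorname{Bias}=\frac{\mathbb E\,\mathfrak R_{m,n}}{N}-2pqA_p .$$
Using a different prior $p'$ in the second term changes it by $O(|p-p'|)$.

**Definition 1 (Hölder classes).** Let $0<\eta\le1$ and $K>0$. A probability density $g$ on $[0,1]^d$ belongs to $\Sigma_d(\eta,K)$ if $|g(x)-g(y)|\le K|x-y|^\eta$ for all $x,y$ in the cube. It belongs to the strong class $\Sigma^S_d(\eta,K)$ if $|g(x)-g(y)|\le Kg(x)|x-y|^\eta$.

The choice of norm affects only $K$. A density in the strong class lies between $1/K'$ and $K'=1+Kd^{\eta/2}$. Hence $\Sigma_d^S(\eta,K)\subset\Sigma_d(\eta,KK')$.

### B. Convergence Rates

Throughout, $d\ge2$ and $0<\eta\le1$.

**Theorem 1 (Ordinary Hölder class).**

(a) For all $f_0,f_1\in\Sigma_d(\eta,K)$,
$$|\operatorname{Bias}|\le CN^{-\eta/(d+\eta)}.$$

There is $K_0(d,\eta)$ such that the following hold for $K\ge K_0$, $m=n$ and large $N$, with suprema over $f_0,f_1\in\Sigma_d(\eta,K)$.

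(b) $\sup\operatorname{Bias}\ge cN^{-\eta/(d+\eta)}$.

(c) For each fixed $\varepsilon>0$, every estimator $\widetilde D$ satisfies $\sup\mathbb E(\widetilde D-D_{1/2})^2\ge cN^{-2\eta/(d+\eta)-\varepsilon}$.

A condition on $K$ is needed, because a small $K$ forces the densities into a strong class. For the strong class, put
$$a=a_d=\max\Big\{\frac43,\ \frac{2(d+1)}{d+5}\Big\},\qquad \beta=\frac{3a\eta}{a+2\eta}.$$

**Theorem 2 (Strong Hölder class).** Let $f_0,f_1\in\Sigma^S_d(\eta,K)$.

(a) If $\eta<a/4$, then $|\operatorname{Bias}|\le CN^{-2\eta/d}$.

(b) If $\eta\ge a/4$, then $|\operatorname{Bias}|\le C(N^{-\beta/d+\varepsilon}+N^{-1/2})$ for each fixed $\varepsilon>0$.

(c) If $4\eta<d$, $m=n$ and $N$ is large, the supremum of the bias over the class is at least $cN^{-2\eta/d}$. In particular, (a) is sharp.

One always has $\beta\ge6\eta/5$, whereas the corresponding quantity in [1] is $\eta^2/(\eta+1)\le\eta/2$. The term $N^{-1/2}$ matters only when $d=2$ and $\eta>2/3$.

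### C. Proof Sketch of Theorem 2

The bias reduces to a sum $\sum_z(\deg z-2)\phi(z)$ over the vertices of the MST, with $\phi$ a Hölder function. We rewrite this sum using the edge at which the cluster of $z$ in Kruskal's algorithm first exceeds $k$ points.

For a constant density, the position of that edge relative to $z$ has a symmetric law. For a Hölder density, the law changes in proportion to $\sqrt k$ times the oscillation of the density on the region that determines the edge. We therefore need to know that this region has diameter much smaller than $k$.

**Definition 2 (Exit volume).** In a locally finite set $\xi\ni z$, join points at distance at most $r$. Let $\mathcal C_r(z)$ be the component, or $r$-cluster, of $z$. Let $\mathcal C_{r,L}(z)$ be its component within $\xi\cap B(z,L)$. Put
$$\rho_L(z)=\min\big\{L/2,\ \inf\{r:\mathcal C_r(z)\not\subset B(z,L/2)\}\big\},\qquad T_L(z)=\#\mathcal C_{\rho_L(z),L}(z).$$

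Both $\rho_L$ and $T_L$ are nondecreasing in $L$. For $r\le L/2$, either both $\mathcal C_r(z)$ and $\mathcal C_{r,L}(z)$ leave $B(z,L/2)$, or they coincide.

**Theorem 3.** For a unit-intensity Poisson process in $\mathbb R^d$ with the origin added, and each fixed $\delta>0$,
$$\mathbb P(T_L(0)\le k)\le CL^\delta\min\{1,k^{2/a}L^{-2}\}\qquad(k,L\ge1).$$

Theorem 3 is proved in Appendix B. Appendix C combines it with the symmetry above and a sum over scales.

### D. Concentration and Mean Squared Error

Moving one observation changes $\mathfrak R_{m,n}$ by at most $2c_d$, where $c_d$ bounds the MST degrees (see Appendix A). McDiarmid's inequality gives the standard bound
$$\mathbb P\big(|\mathfrak R_{m,n}-\mathbb E\mathfrak R_{m,n}|\ge Nt\big)\le2\exp\{-Nt^2/(2c_d^2)\}.$$
For $m=n$, the worst-case mean squared error of $\widehat D$ therefore has exact order $N^{-2\eta/(d+\eta)}$ on $\Sigma_d(\eta,K)$ when $K\ge K_0$. It has exact order $N^{-4\eta/d}$ on $\Sigma_d^S(\eta,K)$ when $\eta<a/4$.

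## III. Conclusion

On the ordinary Hölder class, the FR estimator attains the minimax exponent for every $\eta\le1$ without knowing $\eta$. On the strong class its worst-case bias has exact order $N^{-2\eta/d}$ for $\eta<a_d/4$. This threshold is at least $1/3$ and tends to $1/2$ with the dimension. For the strong class with $\eta>a_d/4$, our bounds improve on [1] but do not determine the exact bias exponent.

## Appendix A. Proof of Theorem 1

We use three standard facts about the MST of points with distinct pairwise distances.

1. Degrees are at most a constant $c_d$.
2. When a point is inserted, all new edges are incident to it. The FR statistic thus changes by at most $c_d$.
3. The MST edges of length at most $r$ span the $r$-clusters. So the number of longer edges is the number of $r$-clusters minus one.

Let $\mathfrak R'$ be the statistic for independent Poisson sample sizes with means $m,n$. By fact 2,
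$$|\mathbb E\mathfrak R'-\mathbb E\mathfrak R_{m,n}|\le c_d(\sqrt m+\sqrt n).\tag{1}$$
The pooled sample $\xi$ is now Poisson with intensity $Nf$, where $f=pf_0+qf_1$. Given $\xi$, the labels are independent, and $x$ has label 0 with probability $\psi(x)=pf_0(x)/f(x)$. Put $\phi=\psi(1-\psi)$, so that $\mathbb E\sum_{x\in\xi}2\phi(x)=2NpqA_p$. The probability that an edge $xy$ has two different labels is
$$2\phi(x)+(1-2\psi(x))(\psi(y)-\psi(x))=\phi(x)+\phi(y)+(\psi(x)-\psi(y))^2.\tag{2}$$

*Proof of (a).* The identity
$$f(x)(\psi(x)-\psi(y))=p(1-\psi(y))(f_0(x)-f_0(y))-q\psi(y)(f_1(x)-f_1(y))$$
gives
$$|\psi(x)-\psi(y)|\le K|x-y|^\eta/f(x).\tag{3}$$
Root the tree and use the left side of (2), with $x$ the child and $y$ its parent. For an integer $l\ge1$, fact 3 shows that fewer than $l^d$ edges are longer than $\sqrt d/l$. Apply (3) to the other edges and use $\mathbb E\sum_x1/f(x)\le N$. This yields
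$$|\mathbb E\mathfrak R'-2NpqA_p|\le\tfrac12+l^d+NK(\sqrt d/l)^\eta .$$
Take $l=\lceil N^{1/(d+\eta)}\rceil$ and use (1). ∎

*Proof of (b).* For even $l$, divide the half-cube $\{x_1\le1/2\}$ into $M=l^d/2$ cells of side $1/l$, with centers $z_j$. Fix a smooth nonzero $\chi\ge0$ supported in $B(0,1/100)$, with $\chi\le1$. Define
$$b_j^\pm(x)=l^{-\eta}\chi\big(l(x-z_j)\mp\mathbf e_1/8\big),\qquad \mu=\int b_j^\pm=cl^{-d-\eta}.$$
Let $g_0,g_1$ be fixed smooth densities with disjoint supports in the other half-cube. Set
$$f_0=\sum_jb_j^-+(1-M\mu)g_0,\qquad f_1=\sum_jb_j^++(1-M\mu)g_1.$$
Any combination of the bumps with coefficients in $[0,2]$ has size $O(l^{-\eta})$ and Lipschitz constant $O(l^{1-\eta})$. Its Hölder constant is thus bounded uniformly in $l$, and this determines $K_0$.

Here $A_p=0$. Take $l\asymp N^{1/(d+\eta)}$, so that $n\mu\asymp1$. With probability at least $c$, each of the two bumps of a given cell receives exactly one point. These two points are mutual nearest neighbors, so they form an MST edge with different labels. Hence $\operatorname{Bias}\ge cM/N\ge cN^{-\eta/(d+\eta)}$. ∎

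*Proof of (c).* Take $l\asymp N^{(1+\varepsilon)/(d+\eta)}$ and fix an integer $J>1/\varepsilon$. Keep $f_1$ as above, and let
$$f_0=\sum_j\big[(1+V_j)b_j^++(1-V_j)b_j^-\big]+(1-2M\mu)g_0,\qquad V_j\in[0,1].$$
Then $A_{1/2}=2\mu\sum_j(1+V_j)/(2+V_j)$.

Consider two priors under which the $V_j$ are i.i.d., with mass $2^{-J}\binom{J+1}{i}$ at $i/(J+1)$. The index $i$ is even under the first prior and odd under the second. The difference of the two expectations of a function is a multiple of its $(J+1)$-st finite difference. So the moments agree through order $J$. The means of $(1+V)/(2+V)$ differ, because its $(J+1)$-st derivative has no zero. The two prior means of $A_{1/2}$ therefore differ by $cM\mu$, while its standard deviations are $O(\sqrt M\mu)$.

If no cell contains more than $J$ points of the first sample, the likelihood is a product of polynomials of degree at most $J$ in the separate $V_j$. The two mixture densities agree on this event. Its complement has probability at most $M(2m\mu)^{J+1}\le CN^{1-\varepsilon J}\to0$.

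The mixtures are thus asymptotically indistinguishable. So under one of the priors, any estimator errs by at least $c'M\mu\asymp l^{-\eta}$ with probability at least $1/4$. This proves (c). ∎

## Appendix B. Proof of Theorem 3

A *stopping set* in a bounded region $W$ is a measurable map $\xi\mapsto S(\xi)\subset W$ such that $S(\xi')=S(\xi)$ whenever $\xi'$ and $\xi$ agree on $S(\xi)$. Finite unions of stopping sets are stopping sets.

A subset $\zeta\subset\xi$ equals $\xi\cap S(\xi)$ exactly when $\zeta\subset S(\zeta)$ and $\xi\setminus\zeta$ avoids $S(\zeta)$. Let $\xi$ be Poisson with intensity $\lambda$. By the Mecke formula, $\zeta=\xi\cap S(\xi)$ has density
$$w_\lambda(\zeta)=\mathbf 1\{\zeta\subset S(\zeta)\}\,e^{-\int_{S(\zeta)}\lambda}\prod_{x\in\zeta}\lambda(x)$$
with respect to $\sum_j dx_1\cdots dx_j/j!$. Given $\zeta$, the remaining points form a Poisson process outside $S(\zeta)$.

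**Lemma 1 (Change of intensity).** Let $0<\delta<1$ and $k\ge1$. Let $\lambda,\lambda'$ be bounded positive intensities with $|\log(\lambda'/\lambda)|\le\epsilon$ on $W$, where $\tau=\epsilon\sqrt k\le\delta/8$. Let $H(\zeta)\in[-1,1]$ vanish when $\#\zeta>k$. Then
$$|\mathbb E_{\lambda'}H-\mathbb E_\lambda H|\le C_\delta\,\tau\,\mathbb P_\lambda(H\ne0)^{1-\delta}.$$

*Proof.* Put $g=\log(\lambda'/\lambda)$, $Y=\log(w_{\lambda'}/w_\lambda)$ and $t=\pm1/(4\tau)$. Then $|t|\ge1$ and $|t(e^g-1)|\le1/2$. Let $\tilde\lambda=\lambda(1+t(e^g-1))$. For $\#\zeta\le k$,
$$w_\lambda e^{tY}=w_{\tilde\lambda}\prod_{x\in\zeta}\frac{e^{tg(x)}}{1+t(e^{g(x)}-1)}\le w_{\tilde\lambda}\,e^{5kt^2\epsilon^2}\le 2w_{\tilde\lambda}.$$
Hence $\mathbb E_\lambda[e^{|Y|/(4\tau)};\#\zeta\le k]\le4$. Since $|e^Y-1|\le|Y|e^{|Y|}$ and $1/\delta\le1/(8\tau)$, the $L^{1/\delta}$ norm of $(e^Y-1)\mathbf 1\{\#\zeta\le k\}$ is at most $C_\delta\tau$. Apply Hölder's inequality to $\mathbb E_\lambda[H(e^Y-1)]$. ∎

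For the rest of this appendix, $\xi$ has unit intensity and $L$ is large. We omit the argument $z=0$; the origin is added only when forming its own cluster. *Negligible* means $O(L^{-D})$ for every $D$, uniformly in $k$ and $r$. Choose $r_0$ with $|B(0,r_0)|=1/2$, and put
$$\mathcal A_r=\{\#\mathcal C_{r,L}\le k,\ \mathcal C_{r,L}\not\subset B(0,L/2)\}.$$

**Lemma 2 (Reduction to a fixed radius).**

(i) $\mathbb P(\rho_L\notin[r_0,\log L-1])$ is negligible.

(ii) If $r_1\ge r_0$ is deterministic and $\mathbb P(\mathcal A_r)$ is negligible for $r\in[r_1,\log L]$, then $\mathbb P(T_L\le k,\rho_L\ge r_1)$ is negligible.

*Proof.* The expected number of self-avoiding paths from 0 with $j$ steps of length at most $r_0$ is $2^{-j}$. This gives the lower bound in (i). For the upper bound, cover a segment of length $L$ from 0 by a chain of $O(L)$ balls of radius $(\log L)/5$. Since $d\ge2$, they are all occupied except with negligible probability.

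For (ii), the probability that two different pairs of points in $B(0,L)$ have lengths within $\Delta\le1$ of each other is at most $CL^{4d}\Delta$. Outside this event, if $\rho_L<L/2$ then $\mathcal C_{r,L}$ is constant for $r\in[\rho_L,\rho_L+\Delta]$. Therefore
$$\mathbb P(T_L\le k,\ r_1\le\rho_L\le\log L-1)\le CL^{4d}\Delta+\Delta^{-1}\int_{[r_1,\log L]}\mathbb P(\mathcal A_r)\,dr.$$
Take $\Delta$ to be an arbitrarily large negative power of $L$. ∎

Fix $r>0$, $k\ge2$ and $0<k'\le k$. For a deterministic finite set $A$, let $\operatorname{cap}(A)$ be the expected maximum number of disjoint $r$-connected subsets of $\xi\cap B(0,L)$ that each have at least $k'$ points and meet $U_r(A)$.

**Lemma 3 (Cluster repulsion).** For $t\ge0$,
$$\mathbb P\big(\#\mathcal C_{r,L}\le k,\ \operatorname{cap}(\mathcal C_{r,L})\ge t\big)\le C\exp\{Cr^d-ctk'k^{-3/2}\}.$$

*Proof.* Work in $W=B(0,L)$, and mark each point of $\xi$ independently with probability $1/k$. For $S\subset W$, let $G_S$ be the union of the $r$-clusters of $\xi\setminus S$ that contain a mark. Put $G=G_\emptyset$.

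First let $S=W\cap U_r(A)$, where $A$ is deterministic and $\#A\le k$. Each set counted by $\operatorname{cap}(A)$ contains a mark with probability at least $k'/(2k)$. If it does, it contains either a marked point of $S$ or a point of $S\cap U_r(G_S)$. Since $G_S$ is independent of $\xi\cap S$,
$$\mathbb E|S\cap U_r(G_S)|\ge\frac{k'}{2k}\operatorname{cap}(A)-\frac{|S|}k\ge\frac{k'}{2k}\operatorname{cap}(A)-Cr^d.\tag{4}$$

Now add an independent unmarked Poisson process $\xi'$ of intensity $\epsilon=1/(16\sqrt k)$. Let $A^+$ be the cluster of the origin in $\xi\cup\xi'$, and let $S=W\cap U_r(A^+)$. Let $E$ be the event that $A^+$ has no mark. Let $A^\circ$ be the cluster of the origin in $(\xi\cup\xi')\setminus U_r(G)$, and put $Z=W\cap U_r(A^\circ)\cap U_r(G)$.

On $E$ we have $A^+=A^\circ$, $G=G_S$ and $\xi'\cap Z=\emptyset$. Given the marked process $\xi$ and $\xi'\setminus U_r(G)$, the set $Z$ is determined, and $\xi'\cap Z$ is empty with probability $e^{-\epsilon|Z|}$. Thus
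$$\mathbb E\big[\mathbf 1_E\,e^{\epsilon|S\cap U_r(G_S)|}\big]\le1.$$

Given $A^+$ with $\#A^+\le k$, the event $E$ has probability at least $(1-1/k)^k\ge1/4$. Given also the marks on $A^+$, the process outside the stopping set $S$ has its original law. Jensen's inequality and (4) now give
$$\mathbb P(\#A^+\le k,\ \operatorname{cap}(A^+)\ge t)\le4\exp\{Cr^d-\epsilon tk'/(2k)\}.$$
This is a bound at intensity $1+\epsilon$. Lemma 1 with $\delta=1/2$ transfers it to intensity 1. ∎

**Lemma 4.** For all $k,L>0$,
$$\mathbb P(T_L\le k)\le Ck^{3/2}L^{-2}\log^{d+1}(L+2).$$

*Proof.* Let $L$ be large and $k\ge2$, and put $L'=L/10$, $k'=k/100$. Call a point $x$ *active* at radius $r$ if
$$\rho_{L'}(x)\le r,\qquad T_{L'}(x)>k',\qquad T_L(x)\le k.$$
Let $\theta(r)$ be the probability that the origin is active. We claim that for $r\in[r_0,\log L]$, every $r$-connected set $A\ni0$ that leaves $B(0,L/2)$ satisfies
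$$\operatorname{cap}(A)\ge c\,\theta(r)L^2/k.\tag{5}$$

*Disjoint sets.* For active $x$, put $Q_x=\mathcal C_{\rho_{L'}(x),L'}(x)$. This set has more than $k'$ points. It carries a polygonal path $\Gamma_x$ with steps at most $r$ and displacement at least $L'/2$.

If $Q_y$ meets $Q_x$ and $\rho_{L'}(y)\le\rho_{L'}(x)$, then $y\in\mathcal C_{\rho_L(x),L}(x)$. So there are at most $k$ such $y$. From any finite collection of active points, greedy selection in decreasing order of $\rho_{L'}$ therefore retains a fraction at least $1/k$ with disjoint sets $Q_x$.

*Relative positions.* Let $\Gamma_1,\Gamma_2$ be paths whose displacement vectors $v_1,v_2$ span a parallelogram of area $s>0$. Project the map $(t_1,t_2)\mapsto\Gamma_1(t_1)-\Gamma_2(t_2)$ onto their plane and reduce modulo $\mathbb Zv_1+\mathbb Zv_2$. The resulting map of tori is homotopic to a homeomorphism, so it is onto. The projection of $\Gamma_1-\Gamma_2$ thus has area at least $s$, and
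$$|U_{r/2}(\Gamma_1-\Gamma_2)|\ge cr^{d-2}s.\tag{6}$$

*Proof of (5).* Let $\Gamma$ be a polygonal path along $A$ with steps at most $r$, started at 0 and stopped on $\partial B(0,L/2)$. Let $X(\Gamma)$ be the maximum number of disjoint $r$-connected subsets of $\xi$ that have at least $k'$ points, diameter at most $2L'$, and an edge of length at most $r$ passing within $r/2$ of $\Gamma$.

Such sets lie in $B(0,L)$. They also meet $U_r(A)$. Indeed, write the two nearby points as means of independent random endpoints of their segments. The mean squared distance between these endpoints is at most $3r^2/4$. Hence $\operatorname{cap}(A)\ge\mathbb EX(\Gamma)$.

This expectation is invariant under rigid motions of $\Gamma$. Average over rotations and over translations in $[-R-L,R+L]^d$, and count only the disjoint sets $Q_x$ selected from the active points of $[-R,R]^d$. By (6),
$$\mathbb EX(\Gamma)\ge\frac{(2R)^d\,\theta(r)/k}{(2R+2L)^d}\,cL^2.$$
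Letting $R\to\infty$ proves (5).

*Recursion.* Put $\theta_0=k^{3/2}L^{-2}\log^{d+1}L$ and $r_1=\inf\{r\ge r_0:\theta(r)\ge\theta_0\}$, possibly infinite. The function $\theta$ is nondecreasing and right-continuous. For $r\in[r_1,\log L]$, (5) and Lemma 3 give
$$\mathbb P(\mathcal A_r)\le C\exp\{C\log^dL-c\log^{d+1}L\}.$$
So $\mathbb P(T_L\le k,\rho_L\ge r_1)$ is negligible by Lemma 2. Since $\rho_{L'}\le\rho_L$, we also have
$$\mathbb P(T_L\le k,\ T_{L'}>k',\ r_0\le\rho_L<r_1)\le\theta_0.$$
Therefore
$$\mathbb P(T_L\le k)\le\mathbb P(T_{L/10}\le k/100)+Ck^{3/2}L^{-2}\log^{d+1}L .$$
By Lemma 2(i) this holds for $1\le k<2$ as well. The substitution $(k,L)\mapsto(k/100,L/10)$ divides $k^{3/2}L^{-2}$ by 10. The lemma is trivial for $k<1$ and for bounded $L$, so it follows by induction. ∎

**Lemma 5.** If $d\ge8$ and $b<2(d+1)/(d+5)$, then $\mathbb P(T_L\le L^b)$ is negligible.

*Proof.* Let $b_0$ be the supremum of the $b$ for which this probability is negligible. A path leaving $B(0,L/2)$ with steps at most $\log L$ has at least $L/(2\log L)$ points, so $b_0\ge1$ by Lemma 2(i). Suppose that $b_0<2(d+1)/(d+5)$. For a small $\varepsilon>0$ put
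$$k=L^{b_0+\varepsilon},\qquad L'=L^{1-\varepsilon},\qquad k'=(L')^{b_0-\varepsilon},\qquad \ell=L^\varepsilon(k^3/L^2)^{1/(d-1)} .$$
We show that $\mathbb P(\mathcal A_r)$ is negligible for $r\in[r_0,\log L]$. By Lemma 2, this contradicts the definition of $b_0$.

*An isotropic family of disjoint sets.* Take an independent, uniformly shifted and rotated grid of cubes of side $4dL'$. Form the $r$-clusters within each cube. Split each cluster having at least $k'$ points into $r$-connected *pieces* with between $k'$ and $Ck'$ points. This is possible because its MST has bounded degree. Use a fixed rule in the coordinates of the cube. The law of the family of pieces is then invariant under rigid motions.

For a finite $X\subset B(0,L)$, let $\kappa(X)$ be the probability that some $x\in\xi\cap U_r(X)$ has $\rho_{L'}(x)\le r$. By the definition of $b_0$ and the Mecke formula, all points of $\xi\cap B(0,2L)$ have $T_{L'}>k'$, except with negligible probability. A given ball of radius $L'$ lies in one grid cube with probability at least $1/2$. Hence
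$$\kappa(X)\ge\tfrac12\quad\Longrightarrow\quad\mathbb E\,\#\{\text{pieces meeting }U_r(X)\}\ge\tfrac15.\tag{7}$$

If $|x-y|=t\ge r$, rotations about $x$ give at least $c(t/r)^{d-1}$ disjoint copies of $B(y,r)$. A piece meets at most $Ck'$ of them, and on average at most $Cr^d$ pieces meet $B(x,r)$. By isotropy,
$$\mathbb E\,\#\{\text{pieces meeting both }B(x,r)\text{ and }B(y,r)\}\le Cr^{2d-1}k\,t^{1-d}.\tag{8}$$

*Cross-sections of the cluster.* For positive multiples $s$ of $2r$ with $s\le L/2$, put $X_s=\mathcal C_{r,s}\setminus B(0,s-r)$. These are disjoint subsets of $\mathcal C_{r,L}$, and on $\mathcal A_r$ none is empty. Let $\Delta$ be the least multiple of $2r$ that is at least $L'$.

If $X_{s+\Delta}\neq\emptyset$, consider a path from 0 to it, after its last visit to $\mathcal C_{r,s}$. This part of the path starts in $U_r(X_s)$ and travels a distance greater than $L'/2$. Given $\mathcal C_{r,s}$, the remaining points are stochastically dominated by a unit Poisson process. Thus
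$$\mathbb P(X_{s+\Delta}\ne\emptyset\mid\mathcal C_{r,s})\le\kappa(X_s).$$
The set $\mathcal C_{r,s}$ determines all the earlier ones. Along each residue class modulo $\Delta$, the successive products of the factors
$$2^{\mathbf 1\{\kappa(X_s)<1/2\}}\,\mathbf 1\{X_{s+\Delta}\ne\emptyset\}$$
therefore form a supermartingale. So on $\mathcal A_r$, except with negligible probability, each class contains at most $\log^2L$ values $s\le L/4$ with $\kappa(X_s)<1/2$. There are $o(L/r)$ such values in all.

On $\mathcal A_r$, at most $L/(40r)$ values have $\#X_s>40rk/L$. We can thus select $J\ge cL/\ell$ values $s\le L/4$, at least $2\ell$ apart, with $\kappa(X_s)\ge1/2$ and $\#X_s\le40rk/L$.

Regard these sets as fixed and apply (7) and (8) to an independent process. By Bonferroni's inequality, the expected number of pieces meeting the union of the sets $U_r(X_s)$ is at least
$$\frac J5-CJr^{2d+1}\frac{k^3}{L^2}\sum_{j\ge1}(j\ell)^{1-d}\ge\frac J{10}.$$
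These pieces lie in $B(0,L)$, so $\operatorname{cap}(\mathcal C_{r,L})\ge cL/\ell$.

Finally, $(L/\ell)k'k^{-3/2}$ is a power of $L$ whose exponent tends, as $\varepsilon\to0$, to
$$1-\frac{3b_0-2}{d-1}-\frac{b_0}2>0 .$$
For small $\varepsilon$, Lemma 3 therefore makes $\mathbb P(\mathcal A_r)$ negligible. ∎

*Proof of Theorem 3.* For $d\le7$ we have $a=4/3$, and Lemma 4 applies. For $d\ge8$, choose $b<a$ with $2(1-b/a)\le\delta$. Lemma 5 covers $k\le L^b$. For larger $k$ the asserted bound is trivial. ∎

## Appendix C. Proof of Theorem 2

Keep the notation of Appendix A. By the right side of (2),
$$\mathbb E\mathfrak R'-2NpqA_p=\mathbb E\sum_{z\in\xi}(\deg z-2)\phi(z)+\mathbb E\sum_{xy\in\mathrm{MST}}(\psi(x)-\psi(y))^2.\tag{9}$$
Now $f$ is bounded below, so $\psi$ and $\phi$ are $\eta$-Hölder by (3). The expected number of edges longer than $t$ is at most $\min\{N,Ct^{-d}\}$. Integrating against $t^{2\eta-1}dt$ bounds the last term of (9) by
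$$CN^{1-2\eta/d}+C\log N.\tag{10}$$
It remains to bound the degree term. We may assume that $N$ is large.

### A. An identity for the degrees

For $1\le k<\#\xi$, let $e_k(z)$ be the MST edge whose length is the least $r$ with $\#\mathcal C_r(z)>k$. Let $P_k(z)$ be the cluster of $z$ just below this radius. For fixed $k$, the sets $P_k(z)$ partition $\xi$ into sets of size at most $k$. If $e_k(z)=xy$, put
$$F_k(z)=\phi(x)+\phi(y)-2\phi(z).$$
Let $\sigma_k=1/(k(k+1))$.

**Lemma 6.**
$$\Big|\sum_z(\deg z-2)\phi(z)-\sum_z\sum_{k<\#\xi}\sigma_kF_k(z)\Big|\le\frac12.$$

*Proof.* Suppose that an MST edge $e$ merges clusters of sizes $i$ and $j$. Then $e=e_k(z)$ exactly when $z$ is in the first cluster and $i\le k<i+j$, or $z$ is in the second and $j\le k<i+j$. The total weight of $e$ is
$$i\Big(\frac1i-\frac1{i+j}\Big)+j\Big(\frac1j-\frac1{i+j}\Big)=1.$$
Each $z$ has total weight $1-1/\#\xi$. The two sums therefore differ by twice the average of $\phi\le1/4$. ∎

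Put $h=N^{-1/d}$ and rescale the cube to $\Omega=[0,1/h]^d$. The intensity becomes $\lambda(x)=f(hx)\in[c,C]$. We keep the name $\phi$ for the rescaled function. With $\omega(L)=(hL)^\eta$,
$$|\log\lambda(x)-\log\lambda(y)|+|\phi(x)-\phi(y)|\le C\omega(|x-y|).$$

**Lemma 7 (Locality).** For each integer $k\ge1$ there is a stopping set in $B(z,L)$, almost surely containing at most $k$ points other than $z$, whose contents determine the event $\{T_L(z)>k\}$ and, on that event, the edge $e_k(z)$.

*Proof.* Run $k$ steps of Prim's algorithm from $z$ in $\xi\cap B(z,L)$. Step $i$ adds the point nearest to the current set $V_{i-1}$, at distance $t_i$. The stopping set is $B(z,L)\cap\bigcup_iU_{t_i}(V_{i-1})$, or the whole ball if the points run out. In the latter case $T_L(z)\le k$.

Otherwise $r^*=\max_it_i$ is the least $r$ with $\#\mathcal C_{r,L}(z)>k$, and the points reached before the longest step form the cluster just below $r^*$. So $T_L(z)>k$ exactly when $r^*\le L/2$ and these points lie in $B(z,L/2)$. In that case $\mathcal C_r(z)=\mathcal C_{r,L}(z)$ for $r<r^*$, and the longest step is $e_k(z)$. ∎

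Fix a small $\delta>0$ and put $\alpha(k,L)=L^\delta\min\{1,k^{2/a}L^{-2}\}$. From now on $L$ ranges over $1,2,4,\dots$. For a constant intensity $u\in[c,C]$, Theorem 3 and scaling give
$$\mathbb P_u(T_{L/2}\le k)^{1-\delta/4}\le C\alpha(k,L).\tag{11}$$

Let $L_*$ be the largest $L$ with $L^{a/2}\omega(L)\le c_0$, and put $k_*=L_*^a$. Choose $c_0$ so small that, whenever $k\le k_*$ and $L\le L_*$, Lemma 1 applies with exponent $\delta/4$, with $2k$ points and with $\epsilon=C\omega(L)$. Since $L_*\asymp h^{-2\eta/(a+2\eta)}$ and $a<2$,
$$\frac{\omega(L_*)}{k_*}\asymp\frac{\omega(L_*)^2}{\sqrt{k_*}}\asymp h^\beta,\qquad k_*\le C/h.\tag{12}$$

Let $\Omega_L=\{z:B(z,L)\subset\Omega\}$. Call a pair $(z,k)$ *resolved* if $k\le k_*$ and $T_L(z)>k$ for some $L\le L_*$ with $z\in\Omega_L$.

### B. Cancellation for resolved pairs

Classify resolved pairs by the least such $L$. Put $E_{k,L}(z)=\{T_{L/2}(z)\le k<T_L(z)\}$, omitting the first inequality when $L=1$. By the Mecke formula, resolved pairs contribute $\sum_{k\le k_*}\sum_{L\le L_*}\sigma_kI_{k,L}$ in expectation, where
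$$I_{k,L}=\int_{\Omega_L}\lambda(z)\,\mathbb E\big[F_k(z);E_{k,L}(z)\big]\,dz$$
and the point $z$ is added to $\xi$. We claim that
$$|I_{k,L}|\le CN\sqrt k\,\omega(L)^2\alpha(k,L).\tag{13}$$
Write $\omega$ and $\alpha$ for $\omega(L)$ and $\alpha(k,L)$.

Take a grid of side $L$. On each cell meeting $\Omega$, let $u(z)$ be the value of $\lambda$ at one fixed point of that cell. For a constant intensity $u$, define a measure on $B(0,L)$ by
$$\nu_u(\cdot)=u\,\mathbb E_u\big[\#\{\text{endpoints of }e_k(0)\text{ in }\cdot\,\};\,E_{k,L}(0)\big].$$
It is symmetric under $v\mapsto-v$ and has mass at most $C\alpha$.

By Lemma 7, the event and the edge are determined by a union of two stopping sets, with at most $2k$ points. Lemma 1 and (11) give
$$\|\nu_u-\nu_{u'}\|_{\mathrm{TV}}\le C\sqrt k\,\omega\alpha\tag{14}$$
for the values $u,u'$ of adjacent cells. Since $|F_k|\le C\omega$ on $E_{k,L}$, they also give
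$$I_{k,L}=\int_{\Omega_L}\int\big(\phi(z+v)-\phi(z)\big)\,\nu_{u(z)}(dv)\,dz+O(N\sqrt k\,\omega^2\alpha).$$

Discard the pairs $(z,v)$ with $z+v\notin\Omega_L$. They involve a set of $z$ of volume at most $CNhL\le CN\omega$, so they contribute $O(N\omega^2\alpha)$.

Write $\nu_u=g_u\nu$, where $\nu$ is the sum of the finitely many measures involved and each $g_u$ is even. The map $(z,v)\mapsto(z+v,-v)$ preserves $dz\,\nu(dv)$ and the remaining domain. The remaining integral therefore equals
$$\frac12\iint_{z,\,z+v\in\Omega_L}\big(\phi(z+v)-\phi(z)\big)\big(g_{u(z)}(v)-g_{u(z+v)}(v)\big)\,\nu(dv)\,dz .$$
For fixed $z$, the function $u(z+v)$ takes at most $3^d$ values. Hence (14) proves (13).

Since $\sum_kk^{-3/2}\min\{1,k^{2/a}L^{-2}\}\le CL^{-a/2}$, the expected contribution of the resolved pairs has absolute value at most
$$CNh^{2\eta}\sum_{L\le L_*}L^{2\eta-a/2+\delta}.\tag{15}$$

### C. Unresolved pairs

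Let $\mathcal W$ be the sum of $\sigma_k$ over all unresolved pairs with $z\in\xi$ and $k\ge1$.

For $z\in\Omega_L$, $L\le L_*$ and $k\le k_*$, Lemmas 1 and 7 and (11) give $\mathbb P(T_L(z)\le k)\le C\alpha(k,L)$. Apply this with the largest admissible $L$ for each $z$. The set $\Omega_L\setminus\Omega_{2L}$ has volume at most $CNhL$, and $\Omega\setminus\Omega_1$ has volume at most $CNh$. Thus
$$\mathbb E\mathcal W\le\frac{CN}{k_*}+CN\sum_{k\le k_*}k^{-2}\Big(\alpha(k,L_*)+h+h\sum_{L\le L_*}L\alpha(k,L)\Big)\le\frac{CNL_*^\delta}{k_*}.\tag{16}$$
Here we used $\sum_{L\le L_*}L\alpha(k,L)\le CL_*^\delta k^{1/a}$, the bounds $1<a<2$, and (12).

Every pair $(x,k)$ with $k\ge T_{L_*}(x)$ is unresolved, so
$$\sum_{x\in\xi}1/T_{L_*}(x)\le\mathcal W.\tag{17}$$

We may assume that $\#\xi\le2N$ and that all MST edges have length at most $\log N$. The second property holds when every cell of a grid of side about $c\log N$ is occupied. Both fail with probability smaller than any power of $1/N$, and $|F_k|\le1$, so the exceptional event contributes $O(1)$.

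We claim that each set $P=P_k(z)$ then satisfies
$$\operatorname{diam}P\le CL_*\log N\Big(1+\sum_{x\in P}\frac1{T_{L_*}(x)}\Big).\tag{18}$$
Assume that $\operatorname{diam}P>2L_*$. For every $x\in P$, the cluster $P$ leaves $B(x,L_*/2)$, so $T_{L_*}(x)\le\#(P\cap B(x,L_*))$.

Let $J=\lceil\log_2(2N)\rceil$. For $y\in P$ put $n_i=\#(P\cap B(y,iL_*))$. Some $1\le i\le J$ has $n_{i+1}\le2n_i$. Hence
$$\sum_{x\in P\cap B(y,JL_*)}\frac1{T_{L_*}(x)}\ge\frac{n_i}{n_{i+1}}\ge\frac12 .$$
As $P$ is connected by steps of length at most $\log N$, there are at least $c\operatorname{diam}P/(JL_*)$ disjoint balls of this kind. This proves (18).

The endpoints of $e_k(z)$ are within $\operatorname{diam}P_k(z)+\log N$ of $z$, and $\omega(t)\le\omega(L_*)(1+t/L_*)$. Each $x$ belongs to $P_k(z)$ for at most $k$ points $z$. By (17) and (18),
$$\sum_{\text{unresolved},\,k<\#\xi}\sigma_k|F_k(z)|\le C\omega(L_*)\log N\Big(\mathcal W+\sum_{k<2N}k\sigma_k\mathcal W\Big)\le C\omega(L_*)\,\mathcal W\log^2N .$$
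By (12) and (16), the expectation is at most
$$CNh^\beta L_*^\delta\log^2N.\tag{19}$$

### D. Completion of the proof

*Proof of (a) and (b).* If $\eta<a/4$, then $\beta>2\eta$. For small $\delta$, the sum in (15) is bounded and (19) is $O(Nh^{2\eta})$. If $\eta\ge a/4$, then $\beta\le2\eta$, and (12) bounds (15) by $CNh^\beta L_*^\delta$.

In both cases, combine these bounds with Lemma 6, (9), (10) and (1), and take $\delta$ small. In case (a) the term $N^{-1/2}$ is absorbed, because $\eta<1/2$. ∎

*Proof of (c).* Return to the unit cube. Put $l=\lceil N^{1/d}\rceil$ and $b=\min\{1/2,K/(4\pi)\}\,l^{-\eta}$. Let $f_0=1+bg$ and $f_1=1-bg$, where $g(x)$ is either $\cos(2\pi lx_1)$ or $\sin(2\pi lx_1)$. Both pairs lie in $\Sigma_d^S(\eta,K)$ and have $f=1$, so the same process $\xi$ serves for both.

The two functions $\phi=(1-b^2g^2)/4$ add up to a constant less than $1/2$. Also $\sum_z(\deg z-2)=-2$ when $\xi\neq\emptyset$. So the sum of (9) over the two pairs is at least
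$$-1+b^2\,\mathbb E\sum_{xy\in\mathrm{MST}}\sin^2\big(\pi l(x_1-y_1)\big).$$

Divide the cube into $l^d$ cells. With probability at least $c$, a cell with center $z$ contains exactly two points, one in each of the balls $B(z\pm\mathbf e_1/(8l),1/(100l))$. They are mutual nearest neighbors, and their edge contributes at least $\sin^2(0.23\pi)$.

For one of the two pairs, (1) now gives $\operatorname{Bias}\ge cN^{-2\eta/d}-CN^{-1/2}$. This proves (c) when $4\eta<d$. ∎
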